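# Exact Attitude-Error Margins of Surface-Based Quadrotor Position Control, with and without a Thrust Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large a persistent attitude error can a quadrotor position controller withstand when the initial position and velocity errors are unrestricted? For their surface-based controller, Ramp and Papadopoulos give a position-independent bound that is below 30° for all gains. For the drag-free model with unlimited thrust, we show that the exact margin against arbitrary time-varying errors is $\arctan(k_d/\sqrt{k_p})>63.4^\circ$, where $k_p,k_d$ are the equivalent PD gains. Exact margins are also found for nested surfaces of every order and for all stabilizing linear PID loops with scalar gains. For the original controller, the worst-case RMS hover error is computed at every angle below the margin. If its total thrust is capped, the margin drops to zero: attitude errors of any size $\alpha>0$ admit a diverging motion from a sufficiently large initial error. The least initial energy for divergence from a hover command is found, with its sharp constant, as $\alpha\to0$.

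## I. Introduction

A quadrotor accelerates along a single body axis, so its position controller can only request a force and rely on the attitude loop to point the thrust. Any pointing error creates a parasitic force proportional to the request. Since the request grows with the position error, guarantees that hold for all position errors are hard to obtain.

Geometric controllers on SE(3) were developed in [3], with robust and PID versions in [4], [5]. However, their Lyapunov estimates restrict the position or velocity error. Such a restriction is still used in recent work [6].

The restriction was removed in [1], [2] for a surface-based controller, in exchange for an attitude error bound that depends on the gains and the mass. However, the bound is only sufficient, and its proof does not cover thrust saturation.

Another estimate, for a cascade whose thrust is the norm of the requested force, was derived in [7]. Its decay coefficient is positive for attitude errors up to about 41°, but the velocity error enters it as an input that is assumed bounded.

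For undisturbed closed loops, convergence from larger *initial* attitude errors is known [1], [3], because the attitude error decays. That argument does not apply to an error that persists, for example under a disturbance moment.

This paper finds the limits of position-independent guarantees. Its contributions are:

(1) With unlimited thrust, the exact margin is found for the controller of [1] and for nested surfaces of any order. The Lyapunov region of [1] is enlarged up to this margin, and no Lyapunov function of the same form can go further.

(2) Among stabilizing linear loops with scalar gains and any number of integrators, those whose margin is set by steady circular flight are characterized. The margin of every such PID loop is given in closed form.

(3) With unlimited thrust, the worst-case RMS hover error of the controller of [1] is determined exactly.

(4) With a thrust cap, the margin of that controller is zero, and the energy needed for divergence is found to leading order. A bounded surface restores a positive margin.

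Several tools are classical. Sufficiency rests on the circle criterion [9], [10] and on storage functions built by spectral factorization [11]. Critical angles for *constant* rotations of linear feedback appear in consensus theory [8], and exact PID gain regions for a different isotropic uncertainty appear in [12]. Appendix B borrows the idea of the frequency test of periodic control [13]. The saturated double integrator has a well-known energy function [14] and is known to lack finite gain from additive disturbances [15]. The bounded surface follows the nested-saturation idea of [16]. We are not aware of earlier work giving the exact values in (1)–(4).

## II. Quadrotor Model and Attitude Errors

The translational dynamics are

$$m\ddot{\mathbf x}=-mg\mathbf E_3+f\mathbf b,\qquad \mathbf b=\mathbf R\mathbf e_3, \tag{1}$$

where $\mathbf R\in\mathrm{SO}(3)$ is the attitude and $\mathbf E_3$ points upward. Other variables are listed in Table I.

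**Table I. Variables**

| Symbol | Meaning |
|---|---|
| $\mathbf e_x=\mathbf x-\mathbf x_d$, $\mathbf e_v=\dot{\mathbf e}_x$ | Position and velocity errors |
| $\boldsymbol\gamma=g\mathbf E_3+\ddot{\mathbf x}_d$ | Feedforward term, assumed bounded; $g\mathbf E_3$ in hover |
| $\mathbf u$, $\mathbf w=f\mathbf b/m$ | Requested and delivered thrust per unit mass |
| $\beta$ | Angle between $\mathbf b$ and $\mathbf u$ (zero if $\mathbf u=\mathbf 0$) |
| $\alpha\in(0,\pi/2)$, $T=\tan\alpha$ | Bound on $\beta$ and its tangent |

The thrust law of [1], with surface $k_x\mathbf e_x+k_v\mathbf e_v$ and gain $a$, can be written as

$$f=m\,\mathbf u\cdot\mathbf b,\qquad \mathbf u=\boldsymbol\gamma-k_p\mathbf e_x-k_d\mathbf e_v. \tag{2}$$

Here $k_p=\lambda_1\lambda_2$ and $k_d=\lambda_1+\lambda_2$, with $\lambda_1=k_x/k_v$ and $\lambda_2=ak_v/m$. Put $\rho=\lambda_2/\lambda_1$. The position-independent result [1, Proposition 4] requires the sine of the attitude error to be less than

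$$\delta_1+\delta_2=\frac{2\rho}{2\rho+1+\sqrt{(2\rho+1)^2+1}}<\frac12 . \tag{3}$$

To include integral action, let $n\ge2$, $\mathbf z^{(n-2)}=\mathbf e_x$ and $\mathbf Z=(\mathbf z,\dots,\mathbf z^{(n-1)})$. Given a real Hurwitz polynomial $p(s)=s^n+\sum_{j<n}p_js^j$, take $\mathbf u=\boldsymbol\gamma-\sum_{j<n}p_j\mathbf z^{(j)}$ and $f=m\,\mathbf u\cdot\mathbf b$. With $D=d/dt$,

$$\mathbf z^{(n)}=\mathbf w-\boldsymbol\gamma,\qquad \mathbf y:=\mathbf w-\mathbf u=p(D)\mathbf z . \tag{4}$$

The loop is *surface-based* if $p(s)=\prod_j(s+\lambda_j)$ with all $\lambda_j>0$. This corresponds to the nested surfaces $\mathbf s_j=(D+\lambda_j)\mathbf s_{j-1}$, $\mathbf s_0=\mathbf z$. The case $n=2$ is (2).

An **$\alpha$-motion** is a solution on $[0,\infty)$, from any initial state, with $\mathbf b(t)$ measurable and $\beta(t)\le\alpha$. Since $\mathbf w$ is the projection of $\mathbf u$ on $\mathbf b$, an $\alpha$-motion satisfies

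$$\mathbf y\cdot\mathbf w=0,\qquad \|\mathbf y\|\le T\|\mathbf w\|. \tag{5}$$

Conversely, (4) and (5) define an $\alpha$-motion, with $\mathbf b=\mathbf w/\|\mathbf w\|$ wherever $\mathbf w\ne\mathbf 0$.

The angle $\alpha$ is **tolerated** if $\limsup_{t\to\infty}\|\mathbf e_x\|$ has a common finite bound over all $\alpha$-motions with a hover command. The **margin** $\alpha^*$ is the supremum of the tolerated angles, or zero if there are none.

## III. Margins with Unlimited Thrust

### A. Surface-Based Loops

Let $F(s)=p(s)/s^n$. As $\omega$ runs over $(0,\infty)$, the argument of $F(i\omega)$ increases with positive derivative from $-n\pi/2$ to $0$. Hence

$$T_0=\min\{|F(i\omega)|:\ \omega\neq0,\ \operatorname{Re}F(i\omega)=0\} \tag{6}$$

is well defined and positive.

**Proposition 1.** For a surface-based loop, let $\omega_*>0$ solve $\sum_j\arctan(\lambda_j/\omega_*)=\pi/2$. Then

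$$\tan\alpha^*=T_0=\prod_{j=1}^n\sqrt{1+\lambda_j^2/\omega_*^2}. \tag{7}$$

More precisely:

(i) If $T<T_0$, there are a positive definite quadratic form $V(\mathbf Z)$ and constants $\epsilon,C>0$ such that every $\alpha$-motion, for every command, satisfies

$$\dot V\le-\epsilon\|\mathbf Z\|^2+C\|\boldsymbol\gamma\|^2\tan^2\beta . \tag{8}$$

(ii) If $T=T_0$, horizontal circles of every radius are $\alpha$-motions in hover.

(iii) If $T>T_0$, some $\alpha$-motion in hover with constant $\beta$ diverges exponentially.

**Proof.** The modulus $|F(i\omega)|$ decreases in $\omega>0$, and $\omega_*$ is the highest frequency in (6). This gives the product formula for $T_0$.

(a) *Below the margin.* See Appendix A.

(b) *At the margin.* Identify the horizontal plane with $\mathbb C$ and take $z=Ae^{i\omega t}$, where $\omega$ attains (6). Then $y=\pm iT_0z^{(n)}$ is orthogonal to both $\mathbf z^{(n)}$ and $\mathbf E_3$. Also $\|\mathbf y\|\le T_0\|\mathbf w\|$, so (5) holds for every $A$. This step applies to any Hurwitz $p$.

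(c) *Above the margin.* With $\xi=1/s$, the equation $F(s)=i\tan\beta$ follows from

$$\sum_j\log(1+\lambda_j\xi)=\log\tan\beta+i\pi/2 .$$

For $\tan\beta=T_0$ this has the root $\xi=i/\omega_*$. At that root the derivative $\sum_j\lambda_j/(1+\lambda_j\xi)$ has positive real part. Thus, for $\tan\beta$ slightly above $T_0$, there is a root with $\operatorname{Re}s>0$.

Identify $\mathbf E_2,\mathbf E_3$ with $1,i$, so that $\gamma=ig$, and set

$$z=i\gamma\tan\beta/p_0+Ae^{st},\qquad |As^n|>g. \tag{9}$$

Then $w=\gamma+As^ne^{st}$ never vanishes for $t\ge0$, and $y=iw\tan\beta$. Hence $b=e^{i\beta}u/|u|$, and (9) is the required motion. ∎

Formula (7) exceeds 45° at every order. For the controller of [1], $\omega_*^2=k_p$, and

$$\boxed{\ \tan\alpha^*=\frac{k_d}{\sqrt{k_p}}=\sqrt{\frac{ak_v^2}{mk_x}}+\sqrt{\frac{mk_x}{ak_v^2}}\ \ge2.\ } \tag{10}$$

The true margin is therefore more than twice the angle allowed by (3), for all gains.

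### B. The Complete Closed Loop

In [1], the attitude command $\mathbf R_x$ has third column $\mathbf u/\|\mathbf u\|$. Its first column is obtained by projecting a heading $\mathbf e_{1_d}$. As in [1], we consider solutions along which $\mathbf R_x$ is well defined, that is, $\mathbf u\times\mathbf e_{1_d}\ne\mathbf 0$.

Let $\mathbf Q=\mathbf R_x^\top\mathbf R$ be the rotation by $\vartheta$ about a unit axis $\mathbf n$. Then $\beta\le\vartheta$, and the errors of [1] are $\Psi=1-\cos\vartheta$ and $\mathbf e_R=\mathbf n\sin\vartheta$. Write $S(\cdot)$ for the cross-product map. With inertia $\mathbf J$ and a disturbance moment $\mathbf d$, the moment law of [1] gives

$$\dot{\mathbf Q}=\mathbf QS(\mathbf e_\omega),\qquad 
\dot{\mathbf e}_\omega=-\frac{k_R}{k_\omega}\dot{\mathbf e}_R-\eta\mathbf s_R+\mathbf J^{-1}\mathbf d . \tag{11}$$

Here $\mathbf s_R=k_R\mathbf e_R+k_\omega\mathbf e_\omega$, $\dot\Psi=\mathbf e_R\cdot\mathbf e_\omega$ and $\dot{\mathbf e}_R=\frac12(\operatorname{tr}[\mathbf Q]\mathbf I-\mathbf Q^\top)\mathbf e_\omega$. For $0<\psi<1$, define the position-independent set

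$$\Omega_\psi=\{\tfrac12\|\mathbf e_\omega\|^2+\eta k_R\Psi\le\eta k_R\psi\}.$$

**Proposition 2.** Let all gains be positive, and let $\alpha^*$ be given by (10).

(i) If $\mathbf d=\mathbf 0$ and $\psi<1-\cos\alpha^*$, then $\Omega_\psi$ is invariant. On it, the zero error is exponentially stable, with a Lyapunov function $V(\mathbf Z)+V_R(\mathbf Q,\mathbf e_\omega)$ in which $V$ is a positive definite quadratic form.

(ii) If $\mathbf d=\mathbf 0$ and $\psi>1-\cos\alpha^*$, then no function of this form, with $V_R$ of class $C^1$, is nonincreasing throughout $\Omega_\psi$, even in hover.

(iii) If $\psi>1-\cos\alpha^*$, some constant $\mathbf d$ produces a solution that stays in $\Omega_\psi$ and diverges exponentially.

**Proof.**

(a) *Invariance.* We have $\mathbf e_\omega\cdot\dot{\mathbf e}_R\ge\cos\vartheta\,\|\mathbf e_\omega\|^2$. By (11), the function defining $\Omega_\psi$ is therefore nonincreasing while $\Psi<1$.

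(b) *Stability.* Take $L$ times the attitude function of [1]:

$$V_R=L\Big(\frac{\|\mathbf s_R\|^2}{2k_\omega}+2\eta k_Rk_\omega\Psi\Big),\qquad 
\dot V_R=-L\eta\big(k_R^2\|\mathbf e_R\|^2+k_\omega^2\|\mathbf e_\omega\|^2\big).$$

On $\Omega_\psi$, $V_R$ lies between positive multiples of $\|\mathbf e_R\|^2+\|\mathbf e_\omega\|^2$, and $\tan\beta\le\|\mathbf e_R\|/(1-\psi)$. For large $L$, $\dot V_R$ absorbs the last term of (8). This proves (i).

(c) *Sharpness.* Take $\mathbf e_{1_d}=\mathbf E_1$ and the motion (9) with $1-\cos\beta<\psi$. Complete each of its states by $\mathbf Q=\exp(\beta S(\mathbf e_1))$ and $\mathbf e_\omega=\mathbf 0$. These states lie in $\Omega_\psi$. For $\mathbf d=\eta k_R\sin\beta\,\mathbf J\mathbf e_1$ they solve (11), which proves (iii).

For $\mathbf d=\mathbf 0$, the derivative $\dot V_R$ has one common value at all these states, while $\dot{\mathbf Z}$ is unchanged. If $\dot V+\dot V_R\le0$ there, then $V$ grows at most linearly along (9). This contradicts exponential divergence and proves (ii). ∎

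Part (i) also removes the inequality that couples the attitude and position gains in [1, Proposition 4].

### C. Other Linear Loops

In Proposition 1, no time-varying error destabilizes the loop at a smaller angle than steady circular flight does. This can fail for complex poles, and the next result says exactly when.

**Proposition 3.** Let $p$ be any real monic Hurwitz polynomial of degree $n\ge2$.

(i) $\tan\alpha^*\le T_0$. Equality holds if and only if, for some $\mu\in\mathbb R$,

$$|F(i\omega)|^2+\mu\operatorname{Re}F(i\omega)\ge T_0^2\qquad\text{for all }\omega\ne0. \tag{12}$$

(ii) For the PID loop $p=s^3+k_ds^2+k_ps+k_i$,

$$\tan^2\alpha^*=\begin{cases}(k_pk_d-k_i)^2/k_p^3,& k_p^3+2k_i^2\ge2k_pk_dk_i,\\[3pt] k_pk_d/k_i-k_p^3/(4k_i^2)-1,&\text{otherwise.}\end{cases}$$

**Proof.** See Appendix B. ∎

### D. Hover Accuracy Below the Margin

For the controller (2), let $\mathcal R(\alpha)$ be the supremum, over all $\alpha$-motions in hover, of

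$$\limsup_{t\to\infty}\Big(\frac1t\int_0^t\|\mathbf e_x\|^2\,dt'\Big)^{1/2}.$$

Put $K=k_d^2/k_p\ge4$, and define

$$\mathcal A=(M_1-M_2)^2+\frac{M_1^2}{M_2},\qquad \mathcal B=T^2+(T^2-1)M_2-(K-2)M_1 .$$

**Proposition 4.** If $T^2\le K-1$, and in particular if $\alpha\le60^\circ$, then

$$\mathcal R(\alpha)=\frac g{k_p}\max\{\tan\alpha,\ \tan^2\alpha\}. \tag{13}$$

For all $1<T^2<K$, the value is given by the convex program

$$\mathcal R(\alpha)^2=\frac{g^2}{k_p^2}\sup\{\mathcal B:\ M_1,M_2>0,\ \mathcal A\le\mathcal B\}. \tag{14}$$

As $\alpha\uparrow\alpha^*$,

$$\mathcal R(\alpha)\sim\frac g{k_p}\sqrt{\frac{K+K^2/4}{K-T^2}} .$$

**Proof.** Rescale time and length so that $g=k_p=1$, and write $\mathbf e=\mathbf e_x$. Then $\mathbf y=\ddot{\mathbf e}+\sqrt K\dot{\mathbf e}+\mathbf e$ and $\mathbf w=\ddot{\mathbf e}+\mathbf E_3$.

(a) *Averaging.* By (8), the vectors $\mathbf e,\dot{\mathbf e},\ddot{\mathbf e}$ are bounded. Choose horizons that realize the upper limit and along which the averages of $\|\mathbf e\|^2$, $\|\dot{\mathbf e}\|^2$, $\|\ddot{\mathbf e}\|^2$ and $\mathbf e\cdot\mathbf E_3$ converge. Call the limits $M_0,M_1,M_2,h$. Derivatives of bounded functions average to zero, so (5) gives

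$$h=M_1-M_2,\qquad M_0\le\mathcal B. \tag{15}$$

Moreover, $M_1$ is the average of $-(\mathbf e-h\mathbf E_3)\cdot\ddot{\mathbf e}$. The Cauchy–Schwarz inequality gives $M_1^2\le(M_0-h^2)M_2$. Thus $\mathcal A\le M_0$ when $M_2>0$.

(b) *The case $T\le1$.* Here $M_0\le\mathcal B\le T^2$, and the constant error $\mathbf e=T\mathbf E_1$ attains this bound.

(c) *The case $T>1$.* Given $M_1,M_2>0$, consider the horizontal circle with center $(M_1-M_2)\mathbf E_3$, squared radius $M_1^2/M_2$ and squared frequency $M_2/M_1$. It has $\|\mathbf e\|^2=\mathcal A$. All inner products in (5) are constant along it, so it is an $\alpha$-motion exactly when $\mathcal A\le\mathcal B$.

From any feasible pair, increase $M_2$ until $\mathcal A=\mathcal B$. This is possible because $\mathcal A$ grows quadratically, and it does not decrease $\mathcal B$. Hence circles approach the supremum in (14).

At $M_1=0$, the equation $\mathcal A=\mathcal B$ has the simple root $M_2=T^2$, where $\mathcal B=T^4$. The root persists for small $M_1>0$, so the supremum is at least $T^4$. By (a), a motion with $M_1M_2=0$ has $M_0\le T^4$, and any other motion has $\mathcal A\le M_0\le\mathcal B$. This proves (14).

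If $1<T^2\le K-1$, then (15) gives

$$M_0\le T^2-(T^2-1)h\le T^2+(T^2-1)\sqrt{M_0}.$$

Thus $\sqrt{M_0}\le T^2$, which completes (13).

(d) *Near the margin.* With $h=M_1-M_2$, the constraint $\mathcal A\le\mathcal B$ reads

$$h^2(1+1/M_2)+Kh+(K-T^2)M_2\le T^2 .$$

Hence $h$ is bounded and $(K-T^2)M_2\le T^2+K^2/4$. The choice $h=-K/2$ approaches equality as $T^2\uparrow K$. Since $\mathcal B=M_2+O(1)$, the asymptotic formula follows. ∎

Up to 45°, a constant tilt is a worst error. From there to $T^2=K-1$, the worst case is approached by fast coning, which lowers the altitude.

## IV. Effect of a Thrust Limit

Consider a hover command, and replace the thrust in (2) by

$$f=m\min\{\mathbf u\cdot\mathbf b,\ \bar w\},\qquad \bar w>g. \tag{16}$$

Only the total thrust is limited. The terms $\alpha$-motion and margin now refer to (1) and (16). The size of an error is measured by the positive definite energy

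$$\mathcal E=\tfrac12\|\mathbf e_v\|^2+\bar w\|\mathbf e_x\|+g\,\mathbf E_3\cdot\mathbf e_x .$$

Let $\mathcal E^*(\alpha)$ be the infimum of the initial energies of unbounded $\alpha$-motions. Put

$$\tau=k_d/k_p,\qquad w_H=\sqrt{\bar w^2-g^2},\qquad c=\tau w_H^2/\bar w .$$

Constants in $O(\cdot)$ depend only on $g,\bar w,k_p,k_d$.

**Proposition 5.** For all $k_p,k_d>0$ and every $\alpha>0$, some $\alpha$-motion of (16) has a position error that grows quadratically in time. The margin is therefore zero. Moreover, as $\alpha\to0$,

$$\boxed{\ \mathcal E^*(\alpha)=\frac32\left(\frac{k_d(\bar w^2-g^2)}{k_p\,\bar w\,\alpha}\right)^2\big(1+O(\sqrt\alpha)\big).\ } \tag{17}$$

**Proof.** An $\alpha$-motion is admissible for every larger angle, so it suffices to treat small $\alpha$.

(a) *A full-thrust spiral.* Write vectors as (horizontal, vertical) $\in\mathbb C\times\mathbb R$, and let $\kappa=\alpha^{-2}$. Define

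$$\mathbf e_x(t)=\Big(\frac{A\,t^{2+i\kappa}}{(1+i\kappa)(2+i\kappa)},\ -\frac{gt^2}{\kappa^2}\Big).$$

Then $\mathbf w=\ddot{\mathbf e}_x+g\mathbf E_3=(At^{i\kappa},\,g-2g/\kappa^2)$ has constant norm. Choose $A=w_H+O(\alpha^4)$ so that this norm is exactly $\bar w$, and set $\mathbf b=\mathbf w/\bar w$.

(b) *Admissibility.* Put $\omega=\kappa/t$. Start the motion at the time when $\omega$ equals

$$\omega_0=(1-\sqrt\alpha)\frac{\bar w\alpha}{\tau w_H}.$$

The unit vector $\mathbf n=(it^{i\kappa},0)$ is orthogonal to $\mathbf w$. Uniformly for $\omega\le\omega_0$,

$$\omega^2\mathbf e_x=-\mathbf w+O(\alpha^2),\qquad \omega\mathbf e_v=-w_H\mathbf n+O(\alpha^2). \tag{18}$$

Consequently,

$$\omega^2\mathbf u/k_p=\mathbf w+\tau\omega w_H\mathbf n+O(\alpha^2).$$

For small $\alpha$ this gives $\beta\le\tau\omega_0w_H/\bar w+O(\alpha^2)\le\alpha$ and $\mathbf u\cdot\mathbf b>\bar w$. The spiral is thus an exact $\alpha$-motion of (16).

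(c) *Upper bound.* By (18), its initial energy is

$$\omega_0^{-2}\big(\tfrac12w_H^2+\bar w^2-g^2+O(\alpha^2)\big)=\frac{3c^2}{2\alpha^2}\big(1+O(\sqrt\alpha)\big).$$

(d) *Lower bound.* See Appendix C. ∎

Thus no choice of gains makes the controller of [1] robust to persistent attitude errors from all initial positions once its thrust is capped. The cause is the linear surface, as the next result shows.

**Proposition 6.** Let $k_d>0$ and $\bar w\cos\alpha>g$. There are $\bar v,l>0$ such that (16) tolerates $\alpha$ with

$$\mathbf u=g\mathbf E_3-k_d\mathbf s,\qquad \mathbf s=\mathbf e_v+\frac{\bar v\,\mathbf e_x}{\sqrt{l^2+\|\mathbf e_x\|^2}} .$$

If instead $\bar w\cos\alpha<g$, then every commanded direction admits a $\mathbf b$ within $\alpha$ of it for which the vehicle accelerates downward at every thrust in $[0,m\bar w]$.

**Proof.** Put $3\epsilon=\bar w\cos\alpha-g$. As $\|\mathbf s\|\to\infty$, the thrust saturates and $\mathbf u$ aligns with $-\mathbf s$. Hence there is $r_1$, independent of $\bar v$ and $l$, such that $\mathbf s\cdot\dot{\mathbf e}_v\le-2\epsilon\|\mathbf s\|$ for $\|\mathbf s\|\ge r_1$.

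Take $\bar v=2r_1$. Since $\|\mathbf s-\mathbf e_v\|\le\bar v$, there is likewise $r_2$, independent of $l$, such that $\mathbf e_v\cdot\dot{\mathbf e}_v\le-2\epsilon\|\mathbf e_v\|$ for $\|\mathbf e_v\|\ge r_2$.

Take $l=\bar vr_2/\epsilon$. Eventually $\|\mathbf e_v\|\le r_2$, and then $\|\dot{\mathbf s}-\dot{\mathbf e}_v\|\le\epsilon$. So eventually $\|\mathbf s\|\le r_1$. From then on, $\|\mathbf e_x\|$ decreases at a rate of at least $(\sqrt2-1)r_1$ whenever it exceeds $l$.

For the last claim, every direction is within $\alpha$ of a unit vector $\mathbf b$ with $\mathbf b\cdot\mathbf E_3\le\cos\alpha$. ∎

## V. Numerical Evaluation

The formulas are evaluated for the parameters of [1]: $m=1.34$ kg, $k_x=900$, $k_v=60$ and $a=0.5540514$. These give $k_p=372.1$ and $k_d=39.81$.

| Position-independent limit | Attitude error | $\Psi$ |
|---|---|---|
| Bound (3) of [1] | 22.3° | 0.075 |
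| Exact margin (10), unlimited thrust | 64.1° | 0.564 |
| Exact margin, capped thrust | 0° | 0 |

With unlimited thrust, the worst-case RMS hover errors at 10°, 45° and 60° are 0.46 cm, 2.64 cm and 7.91 cm.

Four rotors of 20 N give $\bar w=59.7$ m/s² and $c=6.2$ m/s. To leading order, the diverging spiral starts at speed $c/\alpha$, with $\alpha$ in radians. For small errors this speed is high, and drag, which is neglected here as in [1], would matter. By the lower bound in (17), all motions of the model that start below the threshold energy stay bounded.

## VI. Conclusion

With unlimited thrust, the position-independent attitude bound of [1] can be raised to $\arctan(k_d/\sqrt{k_p})$. It cannot be raised further, either for persistent errors or by a Lyapunov function of the same form. With capped thrust the margin is zero, and boundedness is guaranteed only below an energy of order $\alpha^{-2}$, whose leading constant was found. The exact margin of loops of order four or more that violate (12) remains open, as does the value of $\mathcal E^*$ at large angles.

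## Appendix A

**Proposition A.** Let $p$ be Hurwitz, and suppose that $|F(i\omega)|^2+\mu\operatorname{Re}F(i\omega)\ge T_1^2$ for all $\omega\ne0$, where $\mu\in\mathbb R$ and $T_1>0$. Then the conclusion of Proposition 1(i) holds for every $T<T_1$.

**Proof.**

(a) *Factorization.* The even polynomial

$$q(\omega)=\omega^{2n}\big(|F(i\omega)|^2+\mu\operatorname{Re}F(i\omega)-T^2\big)$$

satisfies $q\ge(T_1^2-T^2)\omega^{2n}$ and $q(0)=p_0^2>0$. For small $\epsilon>0$, the polynomial $q-\epsilon\sum_{j=0}^n\omega^{2j}$ is therefore nonnegative. It equals $|\ell(i\omega)|^2$ for a real polynomial $\ell$ of degree at most $n$.

(b) *Lyapunov function.* With $\mathbf y=p(D)\mathbf z$, put

$$\mathcal Q=\|\mathbf y\|^2+\mu\,\mathbf y\cdot\mathbf z^{(n)}-(T^2+\epsilon)\|\mathbf z^{(n)}\|^2-\epsilon\|\mathbf Z\|^2-\|\ell(D)\mathbf z\|^2 .$$

Repeated integration by parts gives $\mathcal Q=\dot V+\sum_{j=0}^na_j\|\mathbf z^{(j)}\|^2$, where $V$ is a linear combination of the products $\mathbf z^{(j)}\cdot\mathbf z^{(k)}$ with $j,k<n$.

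On a unit circle traversed at frequency $\omega$, $V$ is constant and $\mathcal Q=0$ by (a). Hence $\sum_ja_j\omega^{2j}\equiv0$, and $\dot V=\mathcal Q$.

Along solutions of $p(D)\mathbf z=\mathbf 0$, we have $\dot V\le-\epsilon\|\mathbf Z\|^2$ and $\mathbf Z\to\mathbf 0$. Integration shows that $V$ is positive definite.

(c) *Decay.* Along an $\alpha$-motion, put $X=\|\mathbf z^{(n)}\|$ and $Y=\|\boldsymbol\gamma\|\tan\beta$. Then

$$\|\mathbf y\|=\|\mathbf w\|\tan\beta\le(X+\|\boldsymbol\gamma\|)\tan\beta\le TX+Y .$$

By (5), $\mathbf y\cdot\mathbf z^{(n)}=-\mathbf y\cdot\boldsymbol\gamma$. Hence $|\mathbf y\cdot\mathbf z^{(n)}|\le\|\mathbf y\|\min\{X,\|\boldsymbol\gamma\|\}\le2XY$. It follows that

$$\dot V\le-\epsilon\|\mathbf Z\|^2-\epsilon X^2+2(T+|\mu|)XY+Y^2 .$$

Maximizing over $X$ gives (8), with $C=1+(T+|\mu|)^2/\epsilon$. ∎

**Proof of Proposition 1(i).** By Proposition A, it suffices to verify (12). For $\omega>0$, put $x=1/\omega$ and $\nu=x^2$, and write

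$$\overline{F(i\omega)}=\prod_j(1+i\lambda_jx)=r(x)e^{i\Phi(x)},\qquad \Phi(x)=\sum_j\arctan(\lambda_jx).$$

The polynomial $H(\nu)=r^2=\prod_j(1+\lambda_j^2\nu)$ is increasing and convex for $\nu\ge0$. The polynomial $P(\nu)=r\cos\Phi$ has degree $\lfloor n/2\rfloor$, and $P(0)=1$. Since $\Phi$ increases from $0$ to $n\pi/2$, $P$ has $\lfloor n/2\rfloor$ positive roots $\nu_1<\nu_2<\cdots$. Thus $P=\prod_k(1-\nu/\nu_k)$.

Set $\nu_2=\infty$ if $n\le3$, and choose $\mu=-H'(\nu_1)/P'(\nu_1)>0$.

(a) *The range $\nu\le\nu_2$.* Here $\prod_{k\ge2}(1-\nu/\nu_k)$ is nonincreasing. Therefore $P(\nu)\ge P'(\nu_1)(\nu-\nu_1)$ on both sides of $\nu_1$. Adding the tangent inequality for $H$ gives $H+\mu P\ge H(\nu_1)=T_0^2$.

(b) *The range $\nu>\nu_2$.* Let $x_1=1/\omega_*$ and $\phi_j=\arctan(\lambda_jx_1)$, and put

$$N=\sum_j\sin^2\phi_j=\frac{x_1r'(x_1)}{T_0},\qquad M=\sum_j\sin\phi_j\cos\phi_j=x_1\Phi'(x_1).$$

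Then $\mu=2r'(x_1)/\Phi'(x_1)=2T_0N/M$. Write $x=\chi x_1$. By concavity of $\Phi$,

$$\pi<\Phi(x)-\Phi(x_1)\le(\chi-1)M .$$

By concavity of the square root,

$$\frac{r(x)}{T_0}=\prod_j\sqrt{\cos^2\phi_j+\chi^2\sin^2\phi_j}\ \ge\ \prod_j\big(1+(\chi-1)\sin^2\phi_j\big)\ \ge\ 1+(\chi-1)N .$$

Together these give $r>T_0+\mu$. Hence $H+\mu P\ge r(r-\mu)>T_0^2$. ∎

## Appendix B

**Proof of Proposition 3(i).** Step (b) of Proposition 1 gives $\tan\alpha^*\le T_0$. If (12) holds, Proposition A gives equality. Suppose that (12) fails for every $\mu$. We add a small vertical oscillation to the critical circle and show that it lowers the required angle.

(a) *Frequencies.* Write $G(\omega)=F(i\omega)$. Choose $\omega_0$, of either sign, with $G(\omega_0)=iT_0$. The argument of $G$ has nonzero derivative, so $\operatorname{Re}G'(\omega_0)\ne0$. Set

$$\mu_0=-2T_0\operatorname{Im}G'(\omega_0)/\operatorname{Re}G'(\omega_0).$$

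On some open interval of frequencies $\omega_1>0$,

$$\Theta:=|G(\omega_1)|^2+\mu_0\operatorname{Re}G(\omega_1)-T_0^2<0 .$$

Avoiding countably many values, choose $\omega_1$ there so that $\omega_0+k\omega_1\ne0$ and $G(\omega_0+k\omega_1)\ne iT_0$ for all integers $k\ne0$.

(b) *Candidate motions.* Let $a_0=1$ and $a=(a_k)_{k\ne0}\in\ell^1$. In $\mathbb C\times\mathbb R$, put

$$\mathbf w=\Big(\sum_ka_ke^{i(\omega+k\omega_1)t},\ \ \varepsilon_0+\varepsilon\cos\omega_1t\Big),$$

$$\mathbf y=\Big(\sum_kG(\omega+k\omega_1)a_ke^{i(\omega+k\omega_1)t},\ \ \varepsilon\operatorname{Re}\big[G(\omega_1)e^{i\omega_1t}\big]\Big).$$

Consider the equations

$$\mathbf y\cdot\mathbf w=0,\qquad \|\mathbf y\|^2-T^2\|\mathbf w\|^2=0. \tag{19}$$

Their left sides lie in the Banach algebra of real $2\pi/\omega_1$-periodic functions with absolutely summable Fourier series. They vanish at $(a,\omega,T^2)=(0,\omega_0,T_0^2)$, $\varepsilon=\varepsilon_0=0$. They are smooth near this point, because the frequencies $\omega+k\omega_1$ stay away from zero.

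(c) *Solvability.* The derivative of (19) in $(a,\omega,T^2)$ at that point is

$$\big(\operatorname{Re}\Delta,\ \ 2T_0\operatorname{Im}\Delta-\delta(T^2)\big),$$

where

$$\Delta=G'(\omega_0)\,\delta\omega+\sum_{k\ne0}\big(G(\omega_0+k\omega_1)-iT_0\big)\delta a_k\,e^{ik\omega_1t}.$$

The factors multiplying $\delta a_k$ are nonzero and tend to $1-iT_0$, so they are bounded away from zero. Hence the zero-mean parts of the two components determine $\delta a$, and their means determine $\delta\omega$ and $\delta(T^2)$. The derivative is an isomorphism. By the implicit function theorem, (19) has a solution depending smoothly on small $\varepsilon,\varepsilon_0$.

(d) *A smaller angle.* For $\varepsilon_0=0$, the equations depend on $\varepsilon$ only through $\varepsilon^2$. Their means give

$$\operatorname{Re}G'(\omega_0)\,\delta\omega+\tfrac12\varepsilon^2\operatorname{Re}G(\omega_1)=o(\varepsilon^2),$$

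$$2T_0\operatorname{Im}G'(\omega_0)\,\delta\omega-\delta(T^2)+\tfrac12\varepsilon^2\big(|G(\omega_1)|^2-T_0^2\big)=o(\varepsilon^2).$$

Thus $T^2=T_0^2+\frac12\Theta\varepsilon^2+o(\varepsilon^2)$. Fix a small $\varepsilon>0$. There is $T'<T_0$ such that $T\le T'$ for all small $\varepsilon_0>0$.

Multiply $\mathbf w$ and $\mathbf y$ by $g/\varepsilon_0$, and obtain $\mathbf z$ by integrating $\mathbf w-g\mathbf E_3$ termwise $n$ times. Then (4) and (5) hold with $T'$. The vertical position error has amplitude $g\varepsilon/(\varepsilon_0\omega_1^2)$, which is unbounded as $\varepsilon_0\to0$. Hence $\tan\alpha^*\le T'<T_0$. ∎

**Proof of Proposition 3(ii).** With $\nu=\omega^{-2}$,

$$P=\operatorname{Re}F=1-k_p\nu,\qquad H=|F|^2=P^2+\nu(k_d-k_i\nu)^2 .$$

Put $\nu_0=1/k_p$ and $\nu_t=(2k_dk_i-k_p^2)/(2k_i^2)$. The first case of the statement is $\nu_t\le\nu_0$.

(a) *First case.* The cubic $H$ exceeds its tangent at $\nu_0$ by $k_i^2(\nu-\nu_0)^2(\nu+2\nu_0-2\nu_t)\ge0$. Since $P$ is affine and vanishes at $\nu_0$, this is (12). Thus $\tan^2\alpha^*=H(\nu_0)$.

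(b) *Second case, lower bound.* Let

$$\Lambda=\frac{k_pk_d}{k_i}-\frac{k_p^3}{4k_i^2}=k_p\nu_t+\frac{k_p^3}{4k_i^2}>1 .$$

Expansion gives

$$H+(\Lambda-2)P=\Lambda-1+k_i^2\nu(\nu-\nu_t)^2. \tag{20}$$

By Proposition A, $\tan^2\alpha^*\ge\Lambda-1$.

(c) *Second case, upper bound.* Let $\cos^2\alpha<1/\Lambda$, and put $\zeta(s)=1/(1-F(s))$. At $s=i/\sqrt{\nu_t}$, we have $\operatorname{Re}(1/\zeta)=k_p\nu_t>1$, and (20) gives $\operatorname{Re}\zeta=1/\Lambda$.

Move $s$ slightly into the right half-plane. Then $|\zeta|^2<\operatorname{Re}\zeta=\cos^2\beta$ for some $\beta<\alpha$. Hence $\zeta$ is a convex combination of $\zeta_\pm=e^{\pm i\beta}\cos\beta$.

In a vertical plane, switch between $w=\zeta_+u$ and $w=\zeta_-u$, with these weights and period $h$. All solutions are $\alpha$-motions. Their differences have period map $\mathbf I+h\bar{\mathbf A}+O(h^2)$, where $\bar{\mathbf A}$ is the companion matrix for $w=\zeta u$.

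This matrix has the eigenvalue $s$, with eigenspace spanned by $(1,s,s^2)$. For small $h$, the period map therefore has an eigenvalue of modulus greater than one, whose eigenvector has a nonzero position component. So some $\alpha$-motion has unbounded position error. ∎

## Appendix C

**Lower bound in Proposition 5.** Write $\mathbf v=\mathbf e_v$, and let $\alpha$ be small.

(a) *Energy balance.* Define

$$\mathbf q=-\mathbf u/k_p,\qquad \mathbf w_0=\mathbf u\min\{1,\bar w/\|\mathbf u\|\},\qquad \boldsymbol\sigma=\mathbf w_0-g\mathbf E_3,\qquad \boldsymbol\delta=\mathbf w-\mathbf w_0 .$$

If $\|\mathbf u\|\le\bar w$, then $\|\boldsymbol\delta\|=\|\mathbf u\|\sin\beta$. Otherwise $\bar w\cos\beta\le\|\mathbf w\|\le\bar w$, so $\|\boldsymbol\delta\|\le2\bar w\sin(\beta/2)$. In both cases $\|\boldsymbol\delta\|\le\bar w\alpha$. Let

$$\Pi(\mathbf q)=\int_0^{\|\mathbf q\|}\min\{k_pr,\bar w\}\,dr+g\,\mathbf E_3\cdot\mathbf q,\qquad W=\tfrac12\|\mathbf v\|^2+\Pi(\mathbf q).$$

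Then $\nabla\Pi=-\boldsymbol\sigma$, and

$$\mathbf q\cdot\boldsymbol\sigma=-\Pi+O(1),\qquad \Pi\ge(\bar w-g)\|\mathbf q\|-O(1),\qquad W=\mathcal E+O(1+\|\mathbf v\|).$$

From $\dot{\mathbf v}=\boldsymbol\sigma+\boldsymbol\delta$ and $\dot{\mathbf q}=\mathbf v+\tau\dot{\mathbf v}$,

$$\dot W=\mathbf v\cdot\boldsymbol\delta-\tau\|\boldsymbol\sigma\|^2-\tau\,\boldsymbol\sigma\cdot\boldsymbol\delta . \tag{21}$$

(b) *Time windows.* Put $W_*=3c^2/(2\alpha^2)$ and $L=\alpha^{-3/2}$. While $W\le2W_*$, we have $\mathbf v=O(\alpha^{-1})$, $\mathbf q=O(\alpha^{-2})$ and $\dot W=O(1)$. Hence, on a window of length $L$ that starts at $W=W_0\le W_*$, we have $W=W_0+O(L)$ throughout.

In (c) and (d), assume $W_*/2\le W_0\le W_*$, and let $\langle\cdot\rangle$ denote the average over the window.

(c) *Mean speed.* The virial identity reads

$$\frac d{dt}(\mathbf q\cdot\mathbf v)=\|\mathbf v\|^2+\tau\,\mathbf v\cdot\dot{\mathbf v}+\mathbf q\cdot(\boldsymbol\sigma+\boldsymbol\delta)=\tfrac32\|\mathbf v\|^2-W+O(\alpha^{-1}).$$

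Since $\mathbf q\cdot\mathbf v=O(\alpha^{-3})$, averaging gives $\langle\|\mathbf v\|^2\rangle=\frac23W_0+O(\alpha^{-3/2})$. By the Cauchy–Schwarz inequality,

$$\langle\mathbf v\cdot\boldsymbol\delta\rangle\le\bar wc\sqrt{W_0/W_*}+O(\sqrt\alpha). \tag{22}$$

(d) *Mean dissipation.* We have $\|\mathbf w_0\|=\bar w$ unless $\|\mathbf q\|<\bar w/k_p$. At such an exceptional instant $t_1$, $\Pi=O(1)$, and therefore $\|\mathbf v(t_1)\|\ge c/\alpha$. Since $\|\dot{\mathbf v}\|\le2\bar w$, for $1\le t\le\alpha^{-1/2}$,

$$\|\mathbf q(t_1+t)\|\ge\frac{ct}\alpha-\bar wt^2-2\tau\bar wt-\frac{\bar w}{k_p}>\frac{\bar w}{k_p}.$$

Each subinterval of length $\alpha^{-1/2}$ thus contains at most one unit of exceptional time. It follows that $\langle\|\mathbf w_0\|^2\rangle=\bar w^2+O(\sqrt\alpha)$.

Also $\langle\boldsymbol\sigma\rangle=\langle\dot{\mathbf v}\rangle-\langle\boldsymbol\delta\rangle=O(\sqrt\alpha)$. The identity $\|\boldsymbol\sigma\|^2=\|\mathbf w_0\|^2-g^2-2g\,\mathbf E_3\cdot\boldsymbol\sigma$ then gives

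$$\langle\|\boldsymbol\sigma\|^2\rangle=w_H^2+O(\sqrt\alpha). \tag{23}$$

(e) *Boundedness.* Since $\bar wc=\tau w_H^2$, equations (21)–(23) give

$$\langle\dot W\rangle\le\tau w_H^2\big(\sqrt{W_0/W_*}-1\big)+O(\sqrt\alpha).$$

For a sufficiently large constant $C$, this is negative whenever

$$W_*/2\le W_0\le W_1:=(1-C\sqrt\alpha)W_* .$$

By (b), a window that starts below $W_*/2$ also ends below $W_1$. By induction, $W(0)\le W_1$ implies $W(kL)\le W_1$ for every $k$, and the motion is bounded.

Finally, $\mathcal E(0)\le(1-2C\sqrt\alpha)W_*$ implies $W(0)=\mathcal E(0)+O(\alpha^{-1})\le W_1$. Hence $\mathcal E^*(\alpha)\ge(1-2C\sqrt\alpha)W_*$, which completes (17). ∎
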